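\documentclass{article}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Fv}{\mathcal{F}_v}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\mathop{\mathrm{diag}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Simplifying the Approximation Bound\\ for Transition-Based Discounting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temporal difference methods with linear function approximation solve a projected
Bellman equation. \citet{white2017} bounded the error of its solution under
transition-based discounting, and so for episodic and continuing tasks at once.
In this work, we prove that theorem from a single inequality, obtained by
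expanding a square. The inequality is the error bound, and with the rewards set
to zero it gives existence. No fixed-point theorem and no contraction property
of the projected operator is used. One application of Cauchy--Schwarz then
recovers the constant-discount bound and treats the on-policy and emphasis
weightings together. Finally, we show that the contraction lemma accompanying the
original theorem can fail when the trace parameter is zero, and that the same
inequality still bounds the error in that case.
\end{abstract}

\section{Introduction}

Policy evaluation with linear function approximation replaces the Bellman
equation by its projection onto a subspace. Two questions follow: whether the
projected equation has a solution, and how much worse that solution is than the
best vector in the subspace. For a constant discount, they were answered by
\citet{tsitsiklis1997} under the on-policy weighting, and by
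\citet{hallak2015,hallak2016} under the emphasis weighting of
\citet{sutton2016}. \citet[Theorem~1]{white2017} gave a bound in which the
discount may depend on the transition, so that episodic tasks are included.

The usual proof goes through the projected operator. One shows that the
projection is nonexpansive, deduces that the projected Bellman operator
contracts, applies Banach's theorem, and then estimates the error by the triangle
inequality or by Pythagoras \citep{bertsekas1996,tsitsiklis1997}. Recent accounts
take the same route \citep{rawat2026}. The shortest variant we know inverts the
projected system directly \citep{yu2010}, with invertibility assumed or obtained
from contraction; the oblique projection analysis of \citet{scherrer2010} assumes
that a solution exists. For transition-based discounts, \citet{white2017} adds
a Perron--Frobenius argument, an M-matrix argument with an induction, and a
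separate contraction estimate for each weighting.

In this work, we start from the orthogonality condition that defines the
solution, and make two contributions. First, we prove the theorem in full,
together with the facts about the two weightings, from two displayed
inequalities, \eqref{eq_cs} and \eqref{eq_main}. Second, we show that these
inequalities also cover the tasks on which the Bellman operator is not a
contraction. The proofs use only elementary linear algebra, and rely on no cited
result.

\section{Problem formulation}

Consider a Markov decision process with $n$ states and transition probabilities
$\Pr(s,a,s')$. A task consists of a target policy $\pi$, rewards, a discount
$\gamma(s,a,s')\in[0,1]$ and an interest $i(s)\ge0$. The behavior policy is $\mu$.
Let $P_\pi$ be the transition matrix of $\pi$, let $r$ be its vector of expected
one-step rewards, and let
\[
K(s,s')=\sum_a \pi(s,a)\Pr(s,a,s')\,\gamma(s,a,s').
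\]
Inequalities between vectors or matrices are entrywise, so that
$0\le K\le P_\pi$, and $x^2$ is the entrywise square of $x$. We assume the
following.
\begin{enumerate}
\item[A1.] There are finitely many states and actions.
\item[A2.] The policies $\pi$ and $\mu$ have stationary distributions $d_\pi$ and $d_\mu$.
\item[A3.] From every state, $\pi$ reaches a transition with $\gamma<1$ with
positive probability.\footnote{\citet{white2017} asks for one such transition and,
in the appendix, takes $P_\pi$ irreducible; this implies A3. Nothing weaker than
A3 will do: the states that violate it form a closed set on which $K$ is
stochastic, so $I-K$ is singular and the Bellman equation does not determine a
value function.}
\end{enumerate}
The entry $(K^k\one)(s)$ is the expected product of the first $k$ discounts from
$s$. A shortest path in A3 uses at most $n$ transitions, so $K^n\one<\one$. Hence
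$\sum_k K^k$ converges, and the true value function is $v^*=(I-K)^{-1}r$.

\subsection{The Bellman operator}

For a trace parameter $\lambda_c\in[0,1]$, the Bellman operator is
$Tv=(I-\lambda_cK)^{-1}r+Qv$, where
\begin{equation}\label{eq_Q}
Q=(1-\lambda_c)(I-\lambda_cK)^{-1}K=\sum_{k\ge1}(1-\lambda_c)\lambda_c^{k-1}K^k .
\end{equation}
In the notation of \citet{white2017}, $K=\mathbf P_{\pi,\gamma}$,
$Q=\mathbf P_\pi^\lambda$ and $T=\mathrm T^{(\lambda)}$. Transition-based traces
are treated in Appendix~\ref{app_trace}. Because
$I-Q=(I-\lambda_cK)^{-1}(I-K)$, we have $Tv^*=v^*$, and so
\begin{equation}\label{eq_affine}
Tv-v^*=Q(v-v^*)\qquad\text{for all } v\in\RR^n .
\end{equation}

\subsection{Weightings and projection}

A weighting is a symmetric positive semidefinite matrix $D$. It defines
$\ip{x}{y}_D=x^\top Dy$ and $\|x\|_D^2=\ip{x}{x}_D$. Let $s_D=\|Q\|_D$ be the
least constant with $\|Qx\|_D\le s_D\|x\|_D$ for all $x$, or $\infty$ if there is
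none.

The on-policy weighting is $D_\pi=\diag(d_\pi)$. The emphasis weighting is
$M=\diag(m)$, where
\begin{equation}\label{eq_m}
m^\top(I-Q)=f^\top,\qquad f(s)=d_\mu(s)\,i(s).
\end{equation}
Since $(I-Q)^{-1}=I+(1-\lambda_c)\sum_{k\ge1}K^k$, we have $m\ge f\ge0$. We write
$\|x\|_f^2=f^\top x^2$.

Let $\Fv\subseteq\RR^n$ be the subspace of approximate value functions, and let
$\Pi_Dz$ minimize $\|z-v\|_D$ over $v\in\Fv$. Equivalently, $\Pi_Dz$ is the vector
$v\in\Fv$ with $v-z$ orthogonal to $\Fv$. We take $\|\cdot\|_D$ to be a norm on
$\Fv$, so that this vector is unique.\footnote{This loses no generality.
Otherwise, replace $\Fv$ by a complement of $\Fv\cap\ker D$ in $\Fv$. Vectors in
$\ker D$ are orthogonal to everything, so distances to $\Fv$ and orthogonality to
$\Fv$ are unchanged. With $\Pi_DTv=v$ read as ``$v$ is a minimizer'', all results
below hold except uniqueness. In particular, we do not need Assumption A4 of
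\citet{white2017}, which says that a vector in $\Fv$ vanishing wherever $i>0$ is
zero.}

\section{Demonstration in a chain world}\label{sec_chain}

The theorem of \citet{white2017} has the hypothesis $s_D<1$, and Lemma~1 of that
paper asserts this hypothesis for $D_\pi$ and $M$. A small episodic task shows
that some qualification is needed.

Take three states and one action, with deterministic moves $s_1\to s_2\to s_3$.
From $s_3$, the agent stays or returns to $s_1$, each with probability $1/2$. The
discount is $0$ on the return to $s_1$ and $1$ elsewhere. The chain is ergodic,
and
\[
K=\begin{pmatrix}0&1&0\\0&0&1\\0&0&1/2\end{pmatrix},\qquad
d_\pi^\top=\big(\tfrac14,\tfrac14,\tfrac12\big),\qquad
d_\pi^\top(I-K)=\big(\tfrac14,0,0\big).
\]
Let $\lambda_c=0$, so that $Q=K$. Then $Q$ maps $(0,1,0)^\top$ to $(1,0,0)^\top$,
which has the same norm, and so $s_{D_\pi}\ge1$. With interest $i=(1,0,0)$,
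Equation \eqref{eq_m} gives $m=d_\pi$, and so $s_M\ge1$ as well. If $\Fv$ consists
of the constant vectors, all the assumptions of \citet{white2017} hold.

The original on-policy argument uses $d_\pi^\top K\le c\,d_\pi^\top$ for some
$c<1$, which is false here whatever the value of $\lambda_c$. The original
emphasis argument applies A4 to vectors outside $\Fv$. The theorem itself is
conditional and is unaffected. Below, we prove its hypothesis for every
$\lambda_c>0$, and give a bound that also covers $\lambda_c=0$.

\section{Theoretical properties}

\subsection{Approximation bound}

We first bound $s_D$. The computation \eqref{eq_cs} is the test of
\citet{schur1911}. It appears for constant discounts in \citet{hallak2015}, and
also in \citet{white2017}, where the row sums of $Q$ are then bounded by one.
Keeping the row sums is what lets one argument serve both weightings. The theorem
needs only part (a) of the lemma; the other parts say when its hypothesis holds.

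\begin{lemma}\label{lem_s}
Let $D$ be $D_\pi$ or $M$, and let $\kappa$ be the largest row sum of $Q$. Then
$s_D^2\le\kappa\le1$. Further,
\begin{enumerate}
\item[(a)] for a constant discount $\gamma_c\in[0,1)$,
$\;s_{D_\pi}\le\kappa=\gamma_c(1-\lambda_c)/(1-\gamma_c\lambda_c)$;
\item[(b)] $\kappa<1$ if $\lambda_c>0$ or if $K\one<\one$;
\item[(c)] $\|x\|_M^2-\|Qx\|_M^2\ge\|x\|_f^2$ for all $x$, and so $s_M<1$ if $f>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $D=\diag(d)$. Since $Q\ge0$, Cauchy--Schwarz in each row gives
$(Qx)^2\le\kappa\,Q(x^2)$, and so
\begin{equation}\label{eq_cs}
\|Qx\|_D^2\le\kappa\,(d^\top Q)\,x^2 .
\end{equation}
The coefficients in \eqref{eq_Q} sum to at most one, while $K^k\one\le\one$ and
$d_\pi^\top K^k\le d_\pi^\top$. Thus $\kappa\le1$ and $d_\pi^\top Q\le d_\pi^\top$.
Also $m^\top Q=m^\top-f^\top\le m^\top$ by \eqref{eq_m}. Substituting in
\eqref{eq_cs} gives $s_D^2\le\kappa$ and (c).

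For (a), $K\one=\gamma_c\one$ and $d_\pi^\top K=\gamma_cd_\pi^\top$. Hence
$Q\one=\kappa\one$ and $d_\pi^\top Q=\kappa d_\pi^\top$ with the stated $\kappa$,
and \eqref{eq_cs} gives $s_{D_\pi}^2\le\kappa^2$. For (b), if $0<\lambda_c<1$ then
$K^n$ has a positive coefficient in \eqref{eq_Q}, and $K^n\one<\one$. At
$\lambda_c=1$ we have $Q=0$, and at $\lambda_c=0$ we have $Q=K$.
\end{proof}

The following is Theorem~1 of \citet{white2017}, with uniqueness and the sharper
Pythagorean constant \citep{bertsekas1996} included.

\begin{theorem}\label{thm_main}
For any weighting $D$ with $s_D<1$, exactly one $v\in\Fv$ satisfies $\Pi_DTv=v$,
and
\begin{equation}\label{eq_bound}
\|v-v^*\|_D\;\le\;\frac{\|\Pi_Dv^*-v^*\|_D}{\sqrt{1-s_D^2}}
\;\le\;\frac{\|\Pi_Dv^*-v^*\|_D}{1-s_D}.
\end{equation}
For a constant discount $\gamma_c\in[0,1)$, any $\lambda_c\in[0,1]$ and $D=D_\pi$,
the hypothesis holds and
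\[
(1-s_D)^{-1}\le\frac{1-\gamma_c\lambda_c}{1-\gamma_c}.
\]
\end{theorem}

\begin{proof}
A vector $v\in\Fv$ is a fixed point exactly when its residual $\delta=v-Tv$ is
orthogonal to $\Fv$. For such a $v$, let $e=v-v^*$ and
$\epsilon=\|\Pi_Dv^*-v^*\|_D$. Then $Qe=e-\delta$ by \eqref{eq_affine}, and
$\ip{e}{\delta}_D=\ip{\Pi_Dv^*-v^*}{\delta}_D$ because $v-\Pi_Dv^*\in\Fv$.
Therefore
\begin{equation}\label{eq_main}
\|e\|_D^2-\|Qe\|_D^2\;=\;2\ip{e}{\delta}_D-\|\delta\|_D^2
\;\le\;2\epsilon\|\delta\|_D-\|\delta\|_D^2\;\le\;\epsilon^2 .
\end{equation}
The left side is at least $(1-s_D^2)\|e\|_D^2$, and $1-s_D^2\ge(1-s_D)^2$. This is
\eqref{eq_bound}.

In a basis of $\Fv$, the orthogonality conditions are a square linear system,
whose homogeneous version is the case $r=0$. In that case $v^*=0$, and
\eqref{eq_bound} forces $v=0$. So the system has exactly one solution for every
$r$.

The last claim is Lemma~\ref{lem_s}(a), since
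$1-\kappa=(1-\gamma_c)/(1-\gamma_c\lambda_c)$.
\end{proof}

Deducing existence from an error estimate is a standard device for Galerkin
methods, for which \eqref{eq_bound} is an analogue of the lemma of
\citet{cea1964}. The two ends of \eqref{eq_main} are also what the Pythagorean
proof compares. Passing through the residual avoids the operator $\Pi_DQ$
altogether, and the intermediate term gives the further result below.

\subsection{Properties of TD fixed points}

\paragraph{Bounds without contraction.}
Inequality \eqref{eq_main} was derived without using $s_D<1$. It therefore applies
to tasks like the one in Section~\ref{sec_chain}.

\begin{corollary}\label{cor_all}
Let $D$ be $D_\pi$ or $M$, with any $\lambda_c\in[0,1]$ and any interest. Exactly
one $v\in\Fv$ satisfies $\Pi_DTv=v$. With $\epsilon=\|\Pi_Dv^*-v^*\|_D$,
\[
\|v-Tv\|_D\le2\epsilon
\qquad\text{and}\qquad
\|v-v^*\|_D\le2\,\|(I-Q)^{-1}\|_D\;\epsilon ,
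\]
where $\|(I-Q)^{-1}\|_D$ is finite. For $D=M$, in addition,
$\|v-v^*\|_f\le\epsilon$.
\end{corollary}

\begin{proof}
Let $v$ be a fixed point. By Lemma~\ref{lem_s}, $s_D\le1$, so the left side of
\eqref{eq_main} is nonnegative. This gives $\|\delta\|_D\le2\epsilon$, and the
second bound follows from $e=(I-Q)^{-1}\delta$. Since $s_D\le1$, the invertible
matrix $I-Q$ maps $\ker D$ into, and hence onto, itself. Its inverse therefore
acts on the finite-dimensional normed space $\RR^n/\ker D$, and has finite norm.
Existence and uniqueness follow from the case $r=0$, as before. For $D=M$, the
left side of \eqref{eq_main} is at least $\|e\|_f^2$ by Lemma~\ref{lem_s}(c).
\end{proof}

Existence in these cases is known for the emphasis weighting
\citep{sutton2016,yu2015}. On-policy, both existence and the special role of
$\lambda_c=0$ are familiar from stochastic shortest path problems and general
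projected equations \citep{bertsekas2009,bertsekas2012}.

\paragraph{Emphatic TD.}
The last bound in Corollary~\ref{cor_all} says that the error of emphatic TD,
weighted by $d_\mu$ and the interest, is at most the best error achievable under
$M$. The constant one cannot be lowered, since at $\lambda_c=1$ we have $m=f$ and
$v=\Pi_Mv^*$. For a constant discount, $\lambda_c=0$ and unit interest,
\citet[Corollary~1]{hallak2016} state this comparison with the larger constant
$(\gamma_c(1-\gamma_c+\gamma_c\theta))^{-1/2}$, where
$\theta=\min_sd_\mu(s)/m(s)$.

\paragraph{Interpreting the constant.}
When $\kappa<1$, the factor in \eqref{eq_bound} is at most $(1-\kappa)^{-1/2}$ for
both weightings. For $\lambda_c<1$, let $\tau$ be an independent time with
$\Pr(\tau=k)=(1-\lambda_c)\lambda_c^{k-1}$ for $k\ge1$. By \eqref{eq_Q},
$(Q\one)(s)$ is the expected product of the first $\tau$ discounts from $s$. If
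all discounts are $0$ or $1$, then $1-\kappa$ is the smallest probability, over
starting states, that the episode ends within $\tau$ steps.

\section{Discussion and conclusion}

The aim of this paper was to reduce the approximation bound for transition-based
discounting to as few ideas as possible. The ingredients are classical. For the
conditional estimate \eqref{eq_bound} alone, the best earlier proofs are already a
few lines long, and our saving is in prerequisites: there is no iteration,
no fixed-point theorem and no bound on the norm of a projection. The saving in
length is in the whole development, where Lemma~\ref{lem_s} and the proof of
Theorem~\ref{thm_main} take the place of Lemmas 1--4 and the proof of Theorem~1
in \citet{white2017}.

In summary, we have given 1) one inequality that yields existence, uniqueness and
the error bound; 2) one norm estimate that covers both weightings and the
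constant-discount case; and 3) a corrected statement of when the Bellman operator
contracts, with error bounds that remain valid when it does not.

\appendix

\section{Transition-based trace parameters}\label{app_trace}

Let $\lambda(s,a,s')\in[0,1]$, and define $K_\lambda$ as $K$ with $\gamma\lambda$
in place of $\gamma$. Then $0\le K_\lambda\le K$, so
$R=\sum_{k\ge0}K_\lambda^k$ converges and $R\ge I$. The Bellman operator is now
$Tv=Rr+Qv$, with $Q=R(K-K_\lambda)\ge0$, and
\[
I-Q=R(I-K).
\]
This identity gives \eqref{eq_affine}. Hence existence, uniqueness and
\eqref{eq_bound} hold, with the same proof, for any $D$ with $s_D<1$. It also
gives
\[
\one-Q\one=R(\one-K\one)\ge\one-K\one\ge0,
\qquad
(I-Q)^{-1}=I+(I-K)^{-1}(K-K_\lambda)\ge I .
\]
So $\kappa\le1$, strictly if $K\one<\one$, and $m\ge f$. The bound
$s_M^2\le\kappa$, Lemma~\ref{lem_s}(c) and Corollary~\ref{cor_all} for $D=M$ then
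follow as before.

If $\lambda>0$ on every transition, then $R$ has positive entries in the same
positions as $(I-K)^{-1}$. Since $(I-K)^{-1}(\one-K\one)=\one>0$, we get
$R(\one-K\one)>0$. Thus $\kappa<1$ and $s_M<1$, for any interest.

The on-policy statements do not extend, because $d_\pi^\top Q\le d_\pi^\top$ can
fail for a non-constant trace. The last appendix of \citet{white2017} gives a
two-state example.

\end{document}
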